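\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[small,compact]{titlesec}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pk}{\mathrm{peak}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bb}{\bm{\beta}}

\title{Communication limits of divide-and-conquer subgroup analysis for high-dimensional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng and Feng suggested that subgroup analysis of data stored in batches probably requires substantial communication between the batches. We prove a quantitative form of this suggestion. We consider regression with $p$ Gaussian covariates, of which $q$ are active, Gaussian errors, and $K$ well separated latent intercepts. The membership probabilities are at most $2/K$ and may depend on the covariates. When $K$ and $q$ exceed a fixed power of a logarithm, the critical batch size is $n_*=q+\sqrt{Kq}$, up to logarithmic factors, which we omit here. Above it, $q$ bits suffice to estimate the coefficients and all the intercepts. Below it, every protocol in which each machine speaks once needs $pn_*$ bits in the worst case, which is the cost of sending enough raw observations to solve the problem centrally. With unlimited interaction, $pq$ bits are still needed, and this is optimal when $K\le q$. The lower bounds are unconditional and do not decrease as the batches grow towards the critical size.
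\end{abstract}

\section{Introduction}
\label{sec:introduction}

Subjects who have the same measured covariates may still respond differently, because they belong to subgroups that were never recorded. A common model for this gives each subject its own intercept and assumes that the intercepts take a limited number of values. \citet{MH17} estimate such a model with a concave penalty on all pairwise differences of the intercepts, and \citet{ZWZ19} do so with the median loss. \citet{CF20} allow general M-regression losses, add variable selection, and let both the number $K$ of subgroups and the number $q$ of active covariates grow with the sample size.

Pairwise methods are expensive for large samples, so it is tempting to analyze each batch separately and then merge the results. \citet{CF20} found by simulation that this divide-and-conquer strategy can fail, and they proposed a parallel algorithm that works on the whole sample instead. In their conclusion they suggest that a meaningful clustering probably requires sufficient communication among the data subsets. They do not quantify this, and their experiment concerns one merging rule. It leaves open whether a better summary of each batch would repair the strategy.

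In this paper we answer that question for a Gaussian design with well separated subgroups, whose membership probabilities are at most $2/K$ and may depend on the covariates. Suppose that each machine holds $N$ observations on $p$ covariates and that $K$ and $q$ are at least polylogarithmic. Put $n_*=q+\sqrt{Kq}$ and ignore logarithmic factors. If $N$ exceeds $n_*$, one machine can find the coefficients and announce them in $q$ bits. If $N$ is below $n_*$, then in the worst case no protocol in which each machine speaks once is cheaper than sending $n_*$ raw observations, at a cost of $pn_*$ bits. Protocols with any number of rounds need $pq$ bits. The subgroups are the cause. With known intercepts, the cost is at most $pq/N$ when $N$ is below $q$, and it is $q$ when $N$ is above $q$.

Communication lower bounds for estimation were developed by \citet{ZDJW13} and \citet{BGMNW16}. The latter show that reaching the minimax rate in sparse regression costs order $\min(N,p)$ bits per machine, and \citet{LLST17} give a one-shot method that sends one $p$-vector per machine. These results concern the precision attainable in a homogeneous model, while ours concern any nontrivial estimate of very large coefficients. \citet{DH24} prove interactive lower bounds for non-Gaussian component analysis, including Gaussian mixtures, when the signal-to-noise ratio is small as a function of the dimension. For strong signals, \citet{SVW16}, \citet{Raz16} and \citet{GRT18} bound the communication or memory of learners that handle one observation at a time. The last of these obtain a memory bound of order $pq$ for sparse parities. \citet{DKS19} prove a quadratic two-party bound for finding a vector orthogonal to given data. We are not aware of an earlier bound for latent subgroups that holds for any number of machines without losing a factor of the batch size, or that identifies the term $\sqrt{Kq}$.

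Several ingredients have earlier sources. Hiding a periodic structure in an unknown direction comes from \citet{DKS17} and \citet{BRST21}, and lattice-valued regression noise is used by \citet{DGKLP25}. Random local perturbations and the counting of coincidences are standard in uniformity testing \citep{Pan08,DGKR19}. Our Lemma~\ref{lem:flat} is an extractor property in the sense of \citet{GRT18}, and stopping when the posterior starts to concentrate follows \citet{Raz16}. The main new step is an information inequality that charges a message only for a few exceptional observations in its batch. It holds even for batches that would determine the coefficients if the subgroup centers were known.

Section~\ref{sec:model} defines the model and the protocols. Section~\ref{sec:algorithm} gives the upper bound, Section~\ref{sec:asymptotic} the lower bounds, and Section~\ref{sec:conclusion} the questions that remain. All proofs are in the Supplementary Material that follows.

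\section{Model Setting}
\label{sec:model}

There are $M$ machines with $N$ subjects each, and $n=MN$. The machines observe $(\bx_i,y_i)$, where
\[
y_i=\mu_i+\bx_i^T\bb+\varepsilon_i,\qquad \mu_i=\alpha_{z_i},\qquad i=1,\dots,n .
\]
The labels $z_i$, the centers $\alpha_k$ and the coefficient vector $\bb\in\mathbb R^p$ are unknown. Let $\mathcal P$ be the class of laws satisfying the following assumptions.
\begin{enumerate}[({A}1)]
\item The triples $(\bx_i,z_i,\varepsilon_i)$ are independent and identically distributed, $\bx_i\sim \mathrm N(\bm 0,\bm I_p)$, and $\varepsilon_i\sim \mathrm N(0,1)$ is independent of $(\bx_i,z_i)$.
\item The label takes at most $K$ values, and $P(z_i=k\mid\bx_i)\le 2/K$ for every $k$.
\item Distinct centers are at least $b$ apart, $\|\bb\|_0\le q$, and $\|\bb\|_2$ and all $|\alpha_k|$ are at most $bn^4$.
\end{enumerate}
The Gaussian design in (A1) is the one used in the simulations of \citet{CF20}. Assumption (A2) excludes a dominant subgroup. It allows membership to depend on the covariates, as their fixed-design model does. The upper bounds in (A3) serve only to make finite precision sufficient.

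Limits are taken as $n\to\infty$, with $1\le q\le\min(n,p)$, $K\le n$ and $b\ge\log n$. We write
\[
n_*=q+\sqrt{Kq},\qquad \ell=\lceil\log(npb)\rceil .
\]
The letters $c$ and $C$, and the constants in $O(\cdot)$, are absolute.

The machines communicate on a shared blackboard. At each step the contents of the board determine either that the protocol ends or which machine writes the next bit. That bit is a function of the board and of the machine's batch. Randomization is allowed and local computation is free. The final board is the transcript $\Pi$, and the \emph{cost} $B$ is its maximal length. A protocol is \emph{one-pass} if the machines write in the order $1,\dots,M$, each at most one message. It is \emph{one-shot} if, in addition, no message depends on another. Divide-and-conquer methods are one-shot. An iterative method such as distributed ADMM, run at finite precision, is a general protocol.

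The outputs are an estimate $\hat\bb$ and a selected set $\hat S$ of covariates, both computed from $\Pi$, and intercepts $\hat\mu_i$. Each $\hat\mu_i$ is computed from $\Pi$ and the batch containing subject $i$, so there is no charge for reporting it.

\section{Proposed Algorithm}
\label{sec:algorithm}

\subsection{Counting coincidences}

At the true coefficient, two subjects in the same subgroup have nearly equal residuals. At a distant coefficient, this is rare. A sample of size $m\le K$ contains about $m^2/K$ pairs from a common subgroup, and about $q$ such pairs are needed to determine $\bb$. This is the origin of $\sqrt{Kq}$.

Algorithm~\ref{alg} searches the set $\mathcal B$ of vectors with at most $q$ nonzero entries, all of which are multiples of $1/(20n\sqrt q)$ and at most $bn^4$ in absolute value. Thus $\log|\mathcal B|=O(q\ell)$. The search is exhaustive, and we make no claim about its running time.

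\begin{algorithm}
\caption{Subgroup analysis by counting coincidences}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $m=\lceil C_1\ell n_*\rceil$ and $m_0=\min(m,2K)$.
\STATE Fix two disjoint subsamples, each made of $\lceil m/m_0\rceil$ lists of $m_0$ subjects. Round their data to $O(\ell)$ bits per coordinate.
\STATE For each subsample and each $\bb'\in\mathcal B$, count the subjects whose residual $y_i-\bx_i^T\bb'$ is within $1$ of an earlier residual in the same list.
\STATE Let $\hat\bb$ and $\check\bb$ maximize the count in the first and second subsample.
\STATE Put $\hat\mu_i=y_i-\bx_i^T\check\bb$ in the first subsample and $\hat\mu_i=y_i-\bx_i^T\hat\bb$ elsewhere.
\ENSURE $\hat\bb$ and $\hat\mu_1,\dots,\hat\mu_n$.
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy and cost}

\begin{thm}
\label{thm:upper}
There are constants $C_1$ and $C_2$ such that, if $n\ge5C_1\ell n_*$, Algorithm~\ref{alg} satisfies
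\[
\|\hat\bb-\bb\|_2\le C_2,\qquad \max_{i\le n}|\hat\mu_i-\mu_i|<b/4
\]
with probability tending to one, uniformly over $\mathcal P$. It has a one-shot implementation of cost $O(pn_*\ell^2)$ for every $N$, and one of cost $O(q\ell)$ if $N\ge5C_1\ell n_*$.
\end{thm}

On this event, two subjects are in the same subgroup exactly when $|\hat\mu_i-\hat\mu_j|<b/2$. Thresholding $\hat\bb$ at $C_2$ also recovers the active set, provided every nonzero coefficient exceeds $2C_2$ in absolute value.

\subsection{Comparison with known intercepts}
\label{sec:known}

If the $\mu_i$ are known, batches can be summarized. Iterative hard thresholding \citep{BD09} on fresh batches shows this. At each stage, $\lceil Cq\ell/N\rceil$ new machines post their rounded sums $\sum_i\bx_i(y_i-\mu_i-\bx_i^T\bb')$, where $\bb'$ is the current iterate. The average over their subjects is added to $\bb'$, and the $q$ largest entries are kept.

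By Bernstein's inequality, with probability at least $1-e^{-\ell}$ each coordinate before thresholding has error at most $(\|\bb'-\bb\|_2+1)/(4\sqrt{2q})$. The new iterate then has error at most $(\|\bb'-\bb\|_2+1)/2$. Given enough machines, $O(\ell)$ stages reach error $2$ in one pass, at cost $O\{p\ell^2(1+q\ell/N)\}$. If $N\ge Cq\ell^2$, one machine can run all the stages and post the result in $O(q\ell)$ bits.

\section{Asymptotic Properties}
\label{sec:asymptotic}

The lower bounds use the following condition on the dimensions.
\begin{enumerate}
\item[(A4)] $\min(K,q)\ge\ell^5$ and $N\le n_*/\ell^4$.
\end{enumerate}
We say that a sequence of protocols \emph{fails on $\mathcal P$} if there is a sequence of laws in $\mathcal P$, with $\|\bb\|_2\ge bn^3$, under which each of the following events has probability tending to zero:
\begin{enumerate}[(i)]
\item $\|\hat\bb-\bb\|_2<\|\bb\|_2/2$;
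\item $\max_{i\le n}|\hat\mu_i-\mu_i|\le b$;
\item $\hat S=\{j:\beta_j\neq0\}$, this event being included only when $p\ge2q$.
\end{enumerate}
In the laws that we construct, every nonzero coefficient exceeds $bn^2$ in absolute value, so weak signals play no part.

\begin{thm}
\label{thm:interactive}
Under (A4), every sequence of protocols of cost $B\le pq/\ell^5$ fails on $\mathcal P$, whatever the number of rounds.
\end{thm}

\begin{thm}
\label{thm:onepass}
Under (A4), every sequence of one-pass protocols of cost $B\le p(q+\sqrt{Kq})/\ell^5$ fails on $\mathcal P$.
\end{thm}

Theorems~\ref{thm:upper} and \ref{thm:onepass} determine the cost of one-shot and one-pass subgroup analysis on both sides of the critical batch size, up to powers of $\ell$. When $K\le q$ we have $n_*\le 2q$, so Theorem~\ref{thm:interactive} does the same for all protocols. For every $K$ allowed by (A4), interaction leaves the critical batch size unchanged, up to powers of $\ell$.

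As an example, take $q=n^{0.1}$, $K=n^{0.3}$, $p=n$ and $b=\log n$. These values satisfy the growth condition $\max(K,q)=O(n^{c_1})$, $c_1<1/3$, of \citet{CF20}, and they give $n_*\asymp n^{0.2}$. Batches of size $n^{0.21}$ require at most $n^{0.1+o(1)}$ bits. Batches of size $n^{0.19}$ require $n^{1.2+o(1)}$ bits in one pass, and at least $n^{1.1-o(1)}$ bits with interaction. With known intercepts, $n^{0.1+o(1)}$ bits would suffice in both cases.

The proof places the centers on many short lattices, each with its own unknown phase. Averaged over the phases, a single observation is independent of $\bb$. As long as the posterior of $\bb$ is diffuse, a transcript of $B$ bits can be charged to about $B/p$ exceptional observations. Each supplies $O(\ell)$ units of information about the coefficients and phases together, which gives Theorem~\ref{thm:interactive}. An observation is informative about $\bb$ itself only if it falls on a lattice whose phase is partly known. After $J$ units of information have been collected, this happens with probability about $J/K$. The information about $\bb$ is thus about $J^2/K$, and it reaches $q$ only when $J$ reaches $\sqrt{Kq}$. This gives Theorem~\ref{thm:onepass}.

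\section{Conclusion}
\label{sec:conclusion}

The difficulty with divide-and-conquer that \citet{CF20} pointed out cannot be removed, uniformly over $\mathcal P$, by a better merging rule. Under (A4) and up to logarithmic factors, no one-pass summary of the batches improves on sending raw observations.

Three questions remain. For $K>q$, the interactive cost is only located between $pq$ and $p\sqrt{Kq}$. In our hard laws the dependence of the label on the covariates vanishes in total variation but is not zero, and the theorems do not cover the subclass with exact independence. Finally, the lower bounds concern coefficients, active sets and intercepts, which are the outputs of the fusion estimators. They do not address a method that returns only a partition. The results are asymptotic and say nothing about a fixed small $K$.

\clearpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
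\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

All inequalities are asserted for sufficiently large $n$. Entropy $H$, mutual information $I$ and the divergence $\KL$ use natural logarithms. We use the variational inequality
\begin{equation}
\label{eq:DV}
\textstyle\int f\,dQ'\le \KL(Q'\|Q)+\log\int e^f\,dQ .
\end{equation}
If $\phi_\varsigma$ is the $\mathrm N(0,\varsigma^2)$ density and the points $a_k$ are at least $a$ apart, comparison with an integral on each side of the mode gives
\begin{equation}
\label{eq:sum}
\textstyle\sum_k\phi_\varsigma(u-a_k)\le 0.8/\varsigma+1/a .
\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}

Consider one subsample, and put $T=\lceil m/m_0\rceil m_0^2/K$. Then $T\ge C_1q\ell$. With probability tending to one all data are bounded by $e^{C\ell}$, so the rounding can be chosen to change every residual, for every $\bb'\in\mathcal B$, by at most $0.1$. Some $\bb^\circ\in\mathcal B$ is within $1/(20n)$ of $\bb$, and $\max_i|\bx_i^T(\bb^\circ-\bb)|\le0.1$ with probability tending to one.

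By (A2), at least $K/4$ subgroups have probability at least $1/(2K)$. For each of them, a given list contains two of its members with $|\varepsilon_i|\le1/4$ with probability at least $c(m_0/K)^2$. These events are independent across lists. Within a list they are negatively correlated, because multinomial counts are negatively associated \citep{JP83}. Each such event adds at least one to the count of $\bb^\circ$. By Chebyshev's inequality this count is at least $c_1T$ with probability tending to one, where $c_1>0$ is absolute.

Now let $\|\bb'-\bb\|_2>C_2$. By (A1), (A2) and \eqref{eq:sum}, for every $u$,
\[
P(|y_i-\bx_i^T\bb'-u|\le2)\le\frac2K\sum_kP\{|\alpha_k+\bx_i^T(\bb-\bb')+\varepsilon_i-u|\le2\}\le\frac8K\Big(\frac1{C_2}+\frac1b\Big).
\]
So the number of unrounded residuals within $2$ of an earlier one in their list is dominated by a binomial variable with mean at most $8T(1/C_2+1/b)$. For large $C_2$ this mean is at most $c_1T/6$, and the number reaches $c_1T$ with probability at most $2^{-c_1T}$. For large $C_1$, a union bound over $\mathcal B$ shows that both estimates are within $C_2$ of $\bb$ with probability tending to one.

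Each subject is independent of the estimate used for it. Hence $\max_i|\hat\mu_i-\mu_i|=O_p(\sqrt{\log n})$, which is $o_p(b)$. The two subsamples contain at most $4m$ subjects, and posting them costs $O(mp\ell)$ bits. If they lie in one batch, that machine posts $\hat\bb$ and $\check\bb$ instead. \qed

\section{The Hard Family}
\label{sec:family}

Assume (A4) from now on, and put
\begin{gather*}
\Delta=bn^3,\quad \gamma=K/\ell^2,\quad D=q/\ell^2,\quad J=n_*/\ell^2,\\
\delta=e^{-20\ell},\quad s=100\ell,\quad A=K/(36s).
\end{gather*}
We will use the following consequences:
\begin{equation}
\label{eq:sizes}
\begin{gathered}
\log\Delta\le3\ell,\qquad J\ge D\ge\ell^3,\qquad N\le J/\ell^2,\\
J\le2D\ \text{ if }K\le q,\qquad J^2\le4\gamma D\ \text{ if }K>q .
\end{gathered}
\end{equation}
We divide responses, centers and coefficients by $\Delta$. The errors then have standard deviation $1/\Delta$, and the required separation is $n^{-3}$.

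\paragraph{The prior.}
Let $q_1=\lfloor q/(2s)\rfloor$ and $d=\lfloor p/q\rfloor$. Divide the first $2sq_1d$ coordinates into $2s$ \emph{segments}, each made of $q_1$ blocks of $d$ coordinates. Independently in each block, choose one coordinate uniformly and give it the value $\pm\gamma/\sqrt{2sq_1}$ with a fair sign. Set all other coordinates to zero. This defines a law $\nu_1$ for $\bb$, with $\|\bb\|_2=\gamma$. Let $\nu_2$ be the law of independent uniform phases $\sigma=(\sigma_k)_{k\in\mathbb Z}$ in $[0,1)$. Write $\theta=(\bb,\sigma)$ and $\nu=\nu_1\otimes\nu_2$, and put $r=\lfloor q_1d/100\rfloor$. Note that $q_1\asymp q/\ell$ and $r\asymp p/\ell$.

\paragraph{The subgroups.}
Let $\omega$ be the density of the sum of $s+1$ independent variables, one uniform on $[-9s/2,9s/2]$ and the others uniform on $[-1/2,1/2]$. It is supported on $[-5s,5s]$ and satisfies
\begin{equation}
\label{eq:window}
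\omega\le\frac1{9s},\qquad\sum_{k\in\mathbb Z}\omega(u-k)=1,\qquad|\hat\omega|\le1,\qquad\int_{|\xi|>1/2}|\hat\omega(\xi)|\,d\xi\le e^{-40\ell}.
\end{equation}
Here $\hat\omega(\xi)=\int\omega(u)e^{-2\pi\mathrm i\xi u}du$, and the last bound follows from $|\hat\omega(\xi)|\le(\pi|\xi|)^{-s}$.

Given $\theta$, draw independently $\bx\sim\mathrm N(\bm0,\bm I_p)$, $Y$ uniform on $[-A,A]$, and $\varepsilon\sim\mathrm N(0,\Delta^{-2})$. Let $t=\bx^T\bb$, let $\bar t$ be $t$ clipped to $[-A/10,A/10]$, and let $u=Y-\bar t$. Choose an integer $k$ with probability $\omega(u-k)$, and set
\begin{equation}
\label{eq:real}
j=\lfloor u-\sigma_k\rfloor,\qquad z=(k,j),\qquad\mu=\sigma_k+j,\qquad y=\mu+t+\varepsilon .
\end{equation}
Every label has $|j|\le1.1A+2$ and $|k-j|\le5s+2$. So there are at most $(2.2A+5)(10s+5)\le K$ labels, and they involve at most $K$ phases. Given $\bx$, each label has probability at most $1/(2A\cdot9s)=2/K$. Except with $\nu_2$-probability $2/n$, these phases are at least $n^{-3}$ apart on the circle. In that case \eqref{eq:real} defines a law in $\mathcal P$. Given $\bx$, the law of the label is within total variation $|t|/(2A)$ of its law at $t=0$, and this distance has mean $O(1/\ell)$.

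\paragraph{An idealized experiment.}
Omit the clipping, so that $u=Y-t$, and let $U$ be the fractional part of $u-\sigma_k-\varepsilon$. Give the machine the observation $w=(\bx,Y,U)$. Then $Y-U$ equals the response in \eqref{eq:real}, unless $|t|>A/10$ or $u-\sigma_k$ is within $|\varepsilon|$ of an integer. The first event has probability at most $2e^{-c\ell^2}$. The second, outside the first, has probability at most $K\cdot(2/K)\cdot2\E|\varepsilon|\le4/\Delta$. Thus the two experiments can be coupled to agree for all $n$ subjects with probability $1-o(1)$.

It therefore suffices to bound success probabilities in the idealized experiment with $\theta\sim\nu$. Averaging then yields a law in $\mathcal P$ on which the protocol fails. Our bounds are uniform over protocols, so we may fix their random coins. With probability $1-o(1)$, event (ii) implies
\begin{equation}
\label{eq:iiprime}
\max_i|\hat t_i-t_i|\le1,\qquad\text{where }t_i=\bx_i^T\bb,\quad\hat t_i=y_i-\hat\mu_i .
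\end{equation}

Let $P_\theta$ be the law of $w$. Let $P_0$ be the law under which $\bx$ and $Y$ are as above and $U$ is an independent uniform variable. We use the same symbols for their products. Let $\kappa$ be the $1$-periodic density of $\varepsilon$ modulo one. Then
\[
L_\theta(w):=\frac{dP_\theta}{dP_0}(w)=\lambda_\sigma(Y-\bx^T\bb,U),\qquad
\lambda_\sigma(u,U)=\sum_k\omega(u-k)\kappa(u-U-\sigma_k).
\]
By \eqref{eq:sum}, $0<L_\theta\le\Delta$. The Fourier coefficients $\hat\kappa_j$ are positive, with $\hat\kappa_0=1$ and $\sum_j\hat\kappa_j=\kappa(0)\le\Delta$.

\section{Estimates for the Likelihood Ratio}

\begin{lem}
\label{lem:dist}
Let $\bv\in\mathbb R^{md}$ have one nonzero entry $\pm m^{-1/2}$ in each of $m$ blocks of length $d$, with independent uniform positions and signs. If $E$ is a fixed subspace of dimension at most $md/100$, then $P\{\dist(\bv,E)<1/2\}\le5e^{-c_0m}$, where $c_0=1/1250$.
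\end{lem}

\begin{proof}
Let $\bm Q$ be the orthogonal projection on $E$. Given the positions, the mean of $\|\bm Q\bv\|_2^2$ is the average of the corresponding diagonal entries of $\bm Q$. These entries are independent, lie in $[0,1]$, and their average has mean at most $1/100$. By Hoeffding's inequality the average is at most $1/32$ except with probability $e^{-c_0m}$. The conditional median of $\|\bm Q\bv\|_2$ is then at most $1/4$.

A convex $a$-Lipschitz function of independent fair signs exceeds its median by $x$ with probability at most $4e^{-x^2/(16a^2)}$ \citep{Tal95}. Take $a=m^{-1/2}$ and $x=1/2$, and note that $\dist(\bv,E)<1/2$ implies $\|\bm Q\bv\|_2>3/4$.
\end{proof}

For a law $g$ of $\theta$ with $\bb$-marginal $g_1$, define
\[
\pk(g)=g_1\{\bb:g_1(\bb)>e^{10D}\nu_1(\bb)\},\qquad F_g(w)=\int L_\theta(w)\,dg(\theta).
\]
We also write $\pk(g_1)$ for $\pk(g)$. The next lemma places no restriction on the phases. They may be known, and they may depend on $\bb$.

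\begin{lem}
\label{lem:flat}
For every $g$, the set $E_g=\{w:|F_g(w)-1|>\delta+2\Delta\,\pk(g)\}$ satisfies $P_0(E_g)\le e^{-r}$. In particular, $\int|F_g-1|\,dP_0\le2\delta+2\Delta\,\pk(g)$.
\end{lem}

\begin{proof}
If $\pk(g)>1/2$, the set is empty. Otherwise condition $g$ on $\{g_1(\bb)\le e^{10D}\nu_1(\bb)\}$, and generate the segments of $\bb$ one at a time from the resulting law. As soon as the segments drawn so far have marginal density below $e^{-D}$ relative to $\nu_1$, draw the remaining ones from $\nu_1$. Keep the conditional law of $\sigma$ given $\bb$, choosing it arbitrarily where it is undefined.

This gives a law $\tilde g$ within total variation $\pk(g)+2se^{-D}$ of $g$. Under $\tilde g$, each segment has conditional density at most $2e^{11D}$ given the earlier ones. It suffices to show that $|F_{\tilde g}-1|\le\delta/2$ outside a set of probability $e^{-r}$.

\emph{One frequency.} Let $|\xi|\ge1/2$ and $|\chi(\theta)|\le1$, and put
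\[
T(\bx)=\int\chi(\theta)e^{-2\pi\mathrm i\xi\bx^T\bb}\,d\tilde g .
\]
With $\bb_l$ and $\bb_l'$ independent draws from $\tilde g_1$, the Gaussian characteristic function gives
\begin{equation}
\label{eq:moment}
\E|T(\bx)|^{2r}\le\E\exp\Big\{-2\pi^2\xi^2\Big\|\sum_{l\le r}(\bb_l-\bb_l')\Big\|_2^2\Big\}.
\end{equation}
The exponential is a product over segments. Fix one segment, and condition on all the $\bb_l'$ and on the earlier segments of the $\bb_l$. Since $\gamma^2/s\to\infty$, its factor is at most $\exp(-40\|\sum_l\bv_l-\bm a\|_2^2)$. Here $\bm a$ is fixed, and the $\bv_l$ are independent unit vectors with densities at most $2e^{11D}$ relative to the law in Lemma~\ref{lem:dist} with $m=q_1$.

Generate $\bv_l$ by drawing two independent copies $\bv_l^+$ and $\bv_l^-$ and choosing one by a fair coin. Let $\bm u_l=\bv_l^+-\bv_l^-$, and let $d_l$ be the distance of $\bm u_l$ from the span of $\bm u_1,\dots,\bm u_{l-1}$. Apply Lemma~\ref{lem:dist} to $\bv_l^+$ and the span of $\bm u_1,\dots,\bm u_{l-1},\bv_l^-$. Given the earlier pairs, $d_l<1/2$ has probability at most $10e^{11D-c_0q_1}\le0.1$.

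Apply the Gram--Schmidt process to the $\bm u_l$, omitting those with $d_l=0$. The $l$th coordinate of $\sum_j\bv_j-\bm a$ does not depend on coins $1,\dots,l-1$, and it changes by $d_l$ when coin $l$ is flipped. Averaging over the coins in the order $1,\dots,r$ bounds the factor by $\prod_l(1+e^{-10d_l^2})/2$. A term with $d_l\ge1/2$ is at most $0.55$, so this product has mean at most $(2/3)^r$. Applying this to the $2s$ segments, from last to first, gives
\begin{equation}
\label{eq:norm}
(\E|T|^{2r})^{1/(2r)}\le(2/3)^s\le e^{-40\ell}.
\end{equation}

\emph{Summation.} Except with probability $e^{-2p}$ we have $\|\bx\|_2\le3\sqrt p$. Only the terms with $|k|\le A+5s+3\gamma\sqrt p$ then occur in $L_\theta$, and there are at most $e^{2\ell}$ of them. Expand $\kappa$ in its Fourier series and $\omega$ in its Fourier integral. By \eqref{eq:window},
\[
|F_{\tilde g}(w)-1|\le\sum_k\sum_{j\ne0}\hat\kappa_j\bigg\{e^{-40\ell}+\int_{-1/2}^{1/2}\Big|\int e^{-2\pi\mathrm ij\sigma_k}e^{-2\pi\mathrm i(j+\xi)\bx^T\bb}d\tilde g\Big|\,d\xi\bigg\},
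\]
where $k$ runs over those terms. Since $|j+\xi|\ge1/2$, \eqref{eq:norm} and Minkowski's inequality bound the $L^{2r}$ norm of the right side by $2e^{-35\ell}$. It therefore exceeds $\delta/2$ with probability at most $e^{-2r}$. This proves the first claim. The second follows from $\Delta e^{-r}\le\delta$.
\end{proof}

For a law $h$ of the phases, let $\lambda_h=\int\lambda_\sigma\,dh$. Let $\Phi(x)=x\log x-x+1$, which is convex and lies in $[0,\Delta^2]$ for $x\in[0,\Delta]$. The next lemma shows that limited knowledge of the phases says little about a new observation.

\begin{lem}
\label{lem:local}
\begin{enumerate}[(a)]
\item If $\|\bb\|_2=\gamma$, then $\int\Phi\{\lambda_h(Y-\bx^T\bb,U)\}\,dP_0\le\KL(h\|\nu_2)/\gamma$.
\item Let $g_1$ be a law on the support of $\nu_1$, let $h_{\bb}$ be laws of the phases, and put $\Psi(w)=\int\Phi\{\lambda_{h_{\bb}}(Y-\bx^T\bb,U)\}\,dg_1(\bb)$. Then
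\[
\int(\Psi-12J/\gamma)_+\,dP_0\le\Delta^2\big[e^{-r}+\pk(g_1)+g_1\{\KL(h_{\bb}\|\nu_2)>3J\}\big].
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $\kappa_k$ be the periodic density of $\sigma_k+\varepsilon$ when $\sigma\sim h$. Then $\lambda_h(u,U)=\sum_k\omega(u-k)\kappa_k(u-U)$. By convexity and $\sum_k\omega(u-k)=1$,
\begin{equation}
\label{eq:local}
\begin{aligned}
\int_{\mathbb R}\Phi\{\lambda_h(u,U)\}\,du&\le\sum_k\int_{\mathbb R}\omega(u-k)\Phi\{\kappa_k(u-U)\}\,du\\
&=\sum_k\int_0^1\Phi\{\kappa_k(u)\}\,du\le\KL(h\|\nu_2).
\end{aligned}
\end{equation}
The last step uses data processing for each phase and superadditivity of $\KL$ relative to the product measure $\nu_2$. Part (a) follows because $\bx^T\bb$ has density at most $1/\gamma$.

For (b), discard the $\bb$ with $g_1(\bb)>e^{10D}\nu_1(\bb)$ or $\KL(h_{\bb}\|\nu_2)>3J$. They account for the last two terms. Call the remaining integral $\Psi_0$. Fix $(Y,U)$ and write $\Psi_0^r$ as an integral over $\bb_1,\dots,\bb_r$.

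Suppose that $\bb_l$ is at distance at least $\gamma/2$ from the span of its predecessors. Then $\bx^T\bb_l$ has density at most $1/\gamma$ given the earlier projections, so by \eqref{eq:local} the $l$th factor has conditional mean at most $3J/\gamma$. The other $\bb_l$ have mass at most $5e^{10D-c_0q_1}$ by Lemma~\ref{lem:dist}, and their factor is at most $\Delta^2$. Integrating from $l=r$ down to $l=1$ gives
\[
\textstyle\int\Psi_0^r\,dP_0\le(3J/\gamma+5\Delta^2e^{10D-c_0q_1})^r\le(4J/\gamma)^r .
\]
Thus $P_0(\Psi_0>12J/\gamma)\le e^{-r}$, and $\Psi_0\le\Delta^2$ completes the proof.
\end{proof}

\section{The Information in One Batch}

Call a law $g$ of $\theta$ \emph{admissible} if $g\le2e^J\nu$ and $g_1\le2e^D\nu_1$. The prior $\nu$ is admissible. Say that a random element $V$ \emph{hides} $\bb$ if $P\{\bb\in\mathcal L(V)\}\le\delta$ for every $V$-measurable set $\mathcal L(V)$ with $\nu_1\{\mathcal L(V)\}\le e^{-10D}$. In that case every function of $V$ hides $\bb$, and the conditional law of $\bb$ given $V$ has expected peak at most $\delta$.

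Below, $W=(w_1,\dots,w_N)$ is a batch drawn from $P_\theta$, and $w_{<i}=(w_1,\dots,w_{i-1})$. For $S\subset\{1,\dots,N\}$, let $h_S$ be the conditional law of $\sigma$ given $\bb$ and $(w_i)_{i\in S}$. For $\zeta=\theta$ or $\zeta=\bb$, let $L_i^\zeta(\cdot)$ be the $P_0$-density of $w_i$ given $(\zeta,w_{<i})$. Thus
\[
L_i^\theta(w)=L_\theta(w),\qquad L_i^{\bb}(w)=\lambda_{h_{\{1,\dots,i-1\}}}(Y-\bx^T\bb,U).
\]
When the argument is omitted, it is $w_i$. The $P_0$-density of $W$ given $\bb$ is $\Lambda(W)=\prod_iL_i^{\bb}$.

\begin{lem}
\label{lem:batch}
Let $\theta$ have an admissible law. Then $P\{\KL(h_S\|\nu_2)>3J\}\le e^{-D}$ for each $S$, $P\{\Lambda(W)>e^D\}\le\delta/2$, and $W$ hides $\bb$. The same holds for fewer than $N$ observations.
\end{lem}

\begin{proof}
Relative to $\nu\otimes P_0$, the density of $\theta$ and $(w_i)_{i\in S}$ is at most $2e^J\Delta^N\le e^{2J}$. The marginal density of $\bb$ and $(w_i)_{i\in S}$ is at least $e^{-D}$ except with probability $e^{-D}$. Their ratio is $dh_S/d\nu_2$, which proves the first claim.

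If $K\le q$, then $\Lambda(W)\le\Delta^N\le e^D$ by \eqref{eq:sizes}. If $K>q$, put $\rho=1/\log\Delta$. Comparing values and first derivatives at $x=1$, and second derivatives on $(0,\Delta]$, gives
\[
x^{1+\rho}\le1+(1+\rho)(x-1)+2e\rho\,\Phi(x),\qquad0\le x\le\Delta .
\]
On the event that $\KL(h_{\{1,\dots,i-1\}}\|\nu_2)\le3J$, Lemma~\ref{lem:local}(a) therefore gives
\[
\E\{(L_i^{\bb})^\rho\mid\bb,w_{<i}\}=\int L_i^{\bb}(w)^{1+\rho}\,dP_0(w)\le e^{17\rho J/\gamma}.
\]
By \eqref{eq:sizes}, $17NJ/\gamma\le D/2$. Iterated conditioning and Markov's inequality yield $P\{\Lambda(W)>e^D\}\le Ne^{-D}+e^{-\rho D/2}\le\delta/2$.

On $\{\Lambda(W)\le e^D\}$, the density of $(\bb,W)$ is at most $2e^{2D}$. Hence $P\{\bb\in\mathcal L(W)\}\le\delta/2+2e^{-8D}\le\delta$.
\end{proof}

The next two lemmas allow any law of $\theta$. The variable $V$ may depend on $\theta$, on the batch and on other data.

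\begin{lem}
\label{lem:key}
Let $V$ be discrete, and suppose that $(V,W)$ hides $\bb$. For $\zeta=\theta$ or $\bb$, there are sets $E_i=E_i(V,w_{<i})$ with $P_0(E_i)\le e^{-r}$ such that
\[
\sum_i\E\log L_i^\zeta-I(\zeta;W\mid V)\le\sum_i\E\big[1\{w_i\in E_i\}\log L_i^\zeta\big]+O(Ne^{-10\ell}).
\]
\end{lem}

\begin{proof}
Let $Q$ and $Q'$ be the conditional laws of $\zeta$ given $(V,w_{<i})$ and given $(V,w_{<i},w_i)$. The function $\int L_i^\zeta(\cdot)\,dQ$ equals $F_g$ for a law $g$ determined by $(V,w_{<i})$. The $\bb$-marginal of $g$ is the conditional law of $\bb$ given $(V,w_{<i})$. Put $E_i=E_g$, as in Lemma~\ref{lem:flat}.

If $w_i\notin E_i$, then \eqref{eq:DV} gives
\[
\int\log L_i^\zeta(w_i)\,dQ'-\KL(Q'\|Q)\le\log F_g(w_i)\le\delta+2\Delta\,\pk(g).
\]
If $w_i\in E_i$, we use only $\KL(Q'\|Q)\ge0$. Take expectations, noting that $\E\,\pk(g)\le\delta$ and $\E\,\KL(Q'\|Q)=I(\zeta;w_i\mid V,w_{<i})$, and sum over $i$.
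\end{proof}

\begin{lem}
\label{lem:count}
Let $w_1,\dots,w_m$, with $m\le n$, be drawn independently from $P_\theta$ given $\theta$, and let $V$ be discrete. If $P_0\{E_i(v,w_{<i})\}\le e^{-r}$ for all $i$, $v$ and $w_{<i}$, then
\[
\sum_iP\{w_i\in E_i(V,w_{<i})\}\le2\{H(V)+\delta\}/r .
\]
\end{lem}

\begin{proof}
Let $X(v)=\sum_i1\{w_i\in E_i(v,w_{<i})\}$. For fixed $v$, each indicator has conditional mean at most $\Delta e^{-r}$ given the past. Hence $\log\E e^{rX(v)/2}\le n\Delta e^{-r/2}\le\delta$. Apply \eqref{eq:DV} to the joint law of $V$ and the observations, and to the product of its two marginals. The divergence between them is at most $H(V)$.
\end{proof}

\begin{lem}
\label{lem:message}
Let $\theta$ have an admissible law, and let $V$ be a discrete function of $W$. Then
\[
I(\theta;V)\le C\ell\,\frac{H(V)}r+O(Ne^{-10\ell}),\qquad
I(\bb;V)\le C\,\frac J\gamma\,\frac{H(V)}r+O(Ne^{-10\ell}).
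\]
\end{lem}

\begin{proof}
We have $I(\zeta;V)=I(\zeta;W)-I(\zeta;W\mid V)$ and $I(\zeta;W)\le\sum_i\E\log L_i^\zeta$. By Lemma~\ref{lem:batch}, Lemma~\ref{lem:key} applies. Since $\log L_i^\theta\le3\ell$, Lemma~\ref{lem:count} gives the first bound. The second follows in the same way once we show that, for every event $G$ determined by $W$,
\begin{equation}
\label{eq:noselect}
\E(1_G\log L_i^{\bb})\le12(J/\gamma)P(G)+O(e^{-10\ell}).
\end{equation}
This inequality says that a machine cannot pick out its more informative observations.

Condition on $W_{-i}$, the batch without $w_i$, and regard $G$ as a set of values of $w_i$. Let $g_1$ be the conditional law of $\bb$. Let $L'(\bb,w)$ be the density of $w_i$ given $(\bb,W_{-i})$, and write $L(\bb,w)=L_i^{\bb}(w)$. The conditional law of $(\bb,w_i)$ is $L'\,dg_1\,dP_0$. Put
\[
\Psi=\int\Phi(L')\,dg_1,\qquad F=\int L\,dg_1,\qquad F'=\int L'\,dg_1 .
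\]
The elementary inequality $L'\log L\le\Phi(L')+L-1$ gives
\[
\E(1_G\log L_i^{\bb}\mid W_{-i})\le\frac{12J}\gamma P_0(G)+\int\Big(\Psi-\frac{12J}\gamma\Big)_+dP_0+\int|F-1|\,dP_0 .
\]
Also $P_0(G)\le P(G\mid W_{-i})+\int|F'-1|\,dP_0$.

Both $F$ and $F'$ have the form $F_g$ with $\bb$-marginal $g_1$, and $\E\,\pk(g_1)\le\delta$ because $W_{-i}$ hides $\bb$. By Lemma~\ref{lem:flat}, the two integrals involving $F$ and $F'$ have mean $O(\Delta\delta)$. By Lemmas~\ref{lem:local}(b) and \ref{lem:batch}, the integral involving $\Psi$ has mean $O(\Delta^2\delta)$. Since $J/\gamma\le2n$, this proves \eqref{eq:noselect}.
\end{proof}

The last lemma deals with the intercepts.

\begin{lem}
\label{lem:intercept}
Let $\theta$ have an admissible law. Let $W'$ consist of at most $N$ observations, and let $W''$ consist of $m=\lceil D\rceil$ further observations. Let $\mathcal T$ be the event that $\Lambda(W')\le e^D$ and that $|t_i|\le A$ throughout $W''$. Then $P(\mathcal T)=1-o(1)$, and for any functions $\hat t_i$ of $(W',W'')$,
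\[
P\big(\mathcal T,\ |\hat t_i-t_i|\le1\text{ throughout }W''\big)\le2e^{-3D}.
\]
\end{lem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:batch} and the Gaussian tail of $t_i$. On $\{\Lambda(W')\le e^D\}$, the law of $(\theta,W')$ can be written as $2e^{2D}G_{W'}(d\theta)P_0(dW')$, where the measure $G_{W'}$ has $\bb$-marginal at most $\nu_1$. Fix $W'$, and let $a$ be the $G_{W'}$-integral of the probability that $|t_i|\le A$ and $|\hat t_i-t_i|\le1$ throughout $W''$. It suffices to show that $a\le e^{-5D}$. By the Cauchy--Schwarz inequality under $P_0$,
\[
a^2\le\iint\Big[\int L_\theta L_{\theta'}1\{|t|\le A,\ |t-t'|\le2\}\,dP_0\Big]^m dG_{W'}(\theta)\,dG_{W'}(\theta'),
\]
where $t'=\bx^T\bb'$.

By \eqref{eq:window}, $\lambda_\sigma(\cdot,U)$ has integral at most $(10s+2)/(9s)\le2$ over any unit interval. If $\bb'$ is at distance at least $\gamma/2$ from the span of $\bb$, then $(t,t')$ has density at most $\gamma^{-2}$. The bracket is then $O(A/\gamma^2)=O(\ell^{-2})$. The other pairs have mass at most $5e^{-c_0q/2}$ by Lemma~\ref{lem:dist}, and their bracket is at most $\Delta^2$. Thus
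\[
a^2\le(C/\ell^2)^m+5\Delta^{2m}e^{-c_0q/2}\le e^{-10D}. \qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:interactive} and \ref{thm:onepass}}

In each case we show that
\begin{equation}
\label{eq:list}
P\{\bb\in\mathcal L(\Pi)\}=o(1)\quad\text{whenever }\nu_1\{\mathcal L(\Pi)\}\le e^{-10D}.
\end{equation}
This rules out events (i) and (iii). Indeed, by Lemma~\ref{lem:dist} applied to the line through its center, an open ball of radius $\gamma/2$ has $\nu_1$-measure at most $5e^{-c_0q/2}$. If $p\ge2q$, a given support has measure at most $2^{-q/2}$.

To rule out (ii), let $\mathcal S$ be the set of the last $\lceil m/N\rceil$ machines, where $m=\lceil D\rceil\le n$. Let $W''$ be their last $m$ observations and $W'$ their remaining ones, of which there are fewer than $N$. We will bound the probability of \eqref{eq:iiprime} by Lemma~\ref{lem:intercept}.

\begin{proof}[Proof of Theorem~\ref{thm:interactive}]
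We may assume that at least one bit is written. Let $W_j$ be the batch of machine $j$. The inputs that lead to a partial transcript $\tau$ form a product set $R_1(\tau)\times\dots\times R_M(\tau)$. Ignoring partial transcripts of probability zero, put
\[
f_j(\tau,\theta)=\frac{P_\theta\{R_j(\tau)\}}{P_0\{R_j(\tau)\}},\qquad Z(\tau,\theta)=\prod_jf_j(\tau,\theta).
\]
Given $\theta$, the reciprocal of any product of distinct $f_j$ is a martingale of mean one as the bits are written. Let $V$ be the first partial transcript with $Z>e^D$, or $\Pi$ if there is none. Let $V^-$ be $V$ without its last bit. Then $Z(V^-,\theta)\le e^D$ and $H(V)\le B+1$.

\emph{The pair $(V,W_j)$ hides $\bb$.} By the maximal inequality for nonnegative martingales, $f_j(V^-,\theta)\ge e^{-D}$ except with probability $e^{-D}$. By Lemma~\ref{lem:batch}, $\Lambda(W_j)\le e^D$ except with probability $\delta/2$. On these two events $\prod_{l\ne j}f_l(V^-,\theta)\le e^{2D}$. Integrating out $\sigma$, the part of the law of $(\bb,W_j)$ on which both events hold and $V^-=\tau$ is at most
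\[
e^{3D}\,\nu_1(d\bb)\,P_0(\text{the transcript begins with }\tau,\ W_j\in dW).
\]
The last factor has total mass at most $B+1\le e^{3\ell}$ when summed over $\tau$. Given $V^-$, there are two possible values of $V$. Hence
\[
P\{\bb\in\mathcal L(V,W_j)\}\le e^{-D}+\delta/2+2e^{3\ell-7D}\le\delta .
\]

\emph{The stopping rule is rarely triggered.} Given $\theta$, the event $\{V=\tau\}$ is either empty or the product set of $\tau$. So given $(\theta,V)$, the batch $W_j$ has density $\prod_iL_\theta(w_{ji})/f_j(V,\theta)$ relative to $P_0\{\cdot\mid R_j(V)\}$. This reference law depends on $V$ alone, and therefore
\[
I(\theta;W_j\mid V)\le\sum_i\E\log L_\theta(w_{ji})-\E\log f_j(V,\theta).
\]
Apply Lemma~\ref{lem:key} to each machine, and then Lemma~\ref{lem:count} once to all $n$ observations. This gives
\[
\E\log Z(V,\theta)\le3\ell\sum_{j,i}P(w_{ji}\in E_{ji})+o(1)\le C\ell(B+1)/r+o(1)=O(D/\ell).
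\]
Since $\E\{1/Z(V,\theta)\}=1$, the negative part of $\log Z(V,\theta)$ has mean at most one. Thus $P\{Z(V,\theta)>e^D\}=O(1/\ell)$. Outside this event $V=\Pi$ and $Z(\Pi,\theta)\le e^D$. It follows that $P\{\bb\in\mathcal L(\Pi)\}\le O(1/\ell)+e^{-9D}$, which is \eqref{eq:list}.

\emph{The intercepts.} Consider the modified experiment in which the machines outside $\mathcal S$ receive data from $P_0$. Conditional on those data, the estimates for $W''$ are functions of $(W',W'')$. So Lemma~\ref{lem:intercept} bounds the probability of $\mathcal T$ and \eqref{eq:iiprime} in that experiment by $2e^{-3D}$.

The true law of $(\theta,\Pi,W',W'')$ has density $Z/\prod_{j\in\mathcal S}f_j$ relative to the modified law. Under the true law this density is at most $e^{2D}$ except with probability $O(1/\ell)+e^{-D}$. Hence \eqref{eq:iiprime} has probability at most $o(1)+2e^{-D}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onepass}]
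For the analysis, let an observer who knows $\theta$ make an announcement after each machine's turn. Let $g$ be the conditional law of $\theta$ given all messages so far and all earlier announcements. The observer applies the first of these rules that holds:
\begin{enumerate}
\item announce a stop of type 1 if $g_1(\bb)>e^D\nu_1(\bb)$;
\item announce a stop of type 2 if $(dg/d\nu)(\theta)>e^J$;
\item announce a stop of type 3 if the first two cases have total $g$-probability above $1/2$;
\item announce that the protocol continues.
\end{enumerate}
Let $\mathcal H$ be the record of messages and announcements up to the first stop, or up to the end. After an announcement to continue, the conditional law of $\theta$ is admissible, because $g$ has been conditioned on an event of probability at least $1/2$. Given $\theta$, the next batch is independent of the record. So Lemma~\ref{lem:message} applies conditionally to every message.

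The sequence of announcements takes at most $3M+1$ values. It therefore contributes $O(\ell)$ to the chain rule for the information in $\mathcal H$. The conditional entropies of the messages sum to at most $H(\mathcal H)\le B+O(\ell)$. Since $\{B+O(\ell)\}/r=O(J/\ell^2)$, we obtain
\[
I(\theta;\mathcal H)=O(J/\ell),\qquad I(\bb;\mathcal H)=O\{J^2/(\gamma\ell^2)+\ell\}.
\]
By \eqref{eq:sizes}, $I(\bb;\mathcal H)=O(D/\ell)$. This follows from the second bound if $K>q$, and from the first if $K\le q$.

After a stop of type 1, the conditional density of $\bb$ given $\mathcal H$, relative to $\nu_1$ and at the true value, exceeds $e^D$. This is because the announcement restricts $g_1$ to a set of values of $\bb$ and renormalizes it. In the same way, after a stop of type 2 the conditional density of $\theta$ exceeds $e^J$. The logarithm of each density has mean equal to the corresponding mutual information, and its negative part has mean at most one. So the first two types have total probability at most
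\[
\frac{I(\bb;\mathcal H)+1}D+\frac{I(\theta;\mathcal H)+1}J=O(1/\ell).
\]
At any turn, type 3 has no greater conditional probability than types 1 and 2 together. Hence a stop occurs with probability $O(1/\ell)$.

If there is no stop, the conditional law of $\bb$ given $\mathcal H$ is at most $2e^D\nu_1$, and \eqref{eq:list} follows. Finally, condition on a record without a stop just before the first machine of $\mathcal S$ writes. The law of $\theta$ is admissible, and the estimates for $W''$ are functions of $(W',W'')$. Lemma~\ref{lem:intercept} shows that \eqref{eq:iiprime} has probability $o(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Blumensath and Davies(2009)]{BD09}
Blumensath, T. and Davies, M. E. (2009), ``Iterative hard thresholding for compressed sensing,'' \emph{Applied and Computational Harmonic Analysis}, 27, 265--274.

\bibitem[Braverman et~al.(2016)]{BGMNW16}
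Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016), ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{ACM Symposium on Theory of Computing}.

\bibitem[Bruna et~al.(2021)]{BRST21}
Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021), ``Continuous LWE,'' in \emph{ACM Symposium on Theory of Computing}.

\bibitem[Cheng and Feng(2020)]{CF20}
Cheng, C. and Feng, X. (2020), ``Parallel subgroup analysis of high-dimensional data via M-regression,'' arXiv preprint, May 2020.

\bibitem[Dagan et~al.(2019)]{DKS19}
Dagan, Y., Kur, G., and Shamir, O. (2019), ``Space lower bounds for linear prediction in the streaming model,'' in \emph{Conference on Learning Theory}.

\bibitem[Diakonikolas et~al.(2025)]{DGKLP25}
Diakonikolas, I., Gao, C., Kane, D. M., Lafferty, J., and Pensia, A. (2025), ``Information-computation tradeoffs for noiseless linear regression with oblivious contamination,'' arXiv:2510.10665.

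\bibitem[Diakonikolas et~al.(2019)]{DGKR19}
Diakonikolas, I., Gouleakis, T., Kane, D. M., and Rao, S. (2019), ``Communication and memory efficient testing of discrete distributions,'' in \emph{Conference on Learning Theory}.

\bibitem[Diakonikolas et~al.(2017)]{DKS17}
Diakonikolas, I., Kane, D. M., and Stewart, A. (2017), ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' in \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Dudeja and Hsu(2024)]{DH24}
Dudeja, R. and Hsu, D. (2024), ``Statistical-computational trade-offs in tensor PCA and related problems via communication complexity,'' \emph{The Annals of Statistics}, 52; arXiv:2204.07526.

\bibitem[Garg et~al.(2018)]{GRT18}
Garg, S., Raz, R., and Tal, A. (2018), ``Extractor-based time-space lower bounds for learning,'' in \emph{ACM Symposium on Theory of Computing}.

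\bibitem[Joag-Dev and Proschan(1983)]{JP83}
Joag-Dev, K. and Proschan, F. (1983), ``Negative association of random variables with applications,'' \emph{The Annals of Statistics}, 11, 286--295.

\bibitem[Lee et~al.(2017)]{LLST17}
Lee, J. D., Liu, Q., Sun, Y., and Taylor, J. E. (2017), ``Communication-efficient sparse regression,'' \emph{Journal of Machine Learning Research}, 18.

\bibitem[Ma and Huang(2017)]{MH17}
Ma, S. and Huang, J. (2017), ``A concave pairwise fusion approach to subgroup analysis,'' \emph{Journal of the American Statistical Association}, 112, 410--423.

\bibitem[Paninski(2008)]{Pan08}
Paninski, L. (2008), ``A coincidence-based test for uniformity given very sparsely sampled discrete data,'' \emph{IEEE Transactions on Information Theory}, 54, 4750--4755.

\bibitem[Raz(2016)]{Raz16}
Raz, R. (2016), ``Fast learning requires good memory: a time-space lower bound for parity learning,'' in \emph{IEEE Symposium on Foundations of Computer Science}.

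\bibitem[Steinhardt et~al.(2016)]{SVW16}
Steinhardt, J., Valiant, G., and Wager, S. (2016), ``Memory, communication, and statistical queries,'' in \emph{Conference on Learning Theory}.

\bibitem[Talagrand(1995)]{Tal95}
Talagrand, M. (1995), ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publications Math\'ematiques de l'IH\'ES}, 81, 73--205.

\bibitem[Zhang et~al.(2013)]{ZDJW13}
Zhang, Y., Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2013), ``Information-theoretic lower bounds for distributed statistical estimation with communication constraints,'' in \emph{Advances in Neural Information Processing Systems}.

\bibitem[Zhang et~al.(2019)]{ZWZ19}
Zhang, Y., Wang, H. J., and Zhu, Z. (2019), ``Robust subgroup identification,'' \emph{Statistica Sinica}, 29, 1873--1889.

\end{thebibliography}

\end{document}
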